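Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# Density Power Divergence Minimization Without a Robust Warmstart: An Exact Algorithmic Breakdown Point for Gaussian Location and Scatter

**ABSTRACT**

We determine how much contamination minimum density power divergence estimation tolerates when it is started from the sample mean and covariance. The setting is the $p$-variate Gaussian model under arbitrary gross-error contamination, with any $p\ge1$ and tuning parameter $0<\alpha\le2/(p+3)$. The global minimizer breaks down at $\kappa=\alpha(1+\alpha)^{-1-p/2}$. We prove that the usual reweighting iteration has an exact breakdown point $\varepsilon^*$, given by an explicit two-variable formula, with $\kappa<\varepsilon^*<e\kappa/2$ and $\varepsilon^*/\kappa\to e/2$ as $\alpha\to0$. The non-robustly started algorithm thus withstands strictly more contamination than the estimator it is meant to compute. Below $\kappa$, all stationary points lie in a compact set that does not depend on the outliers. As $\alpha\to0$, the stationary point is unique up to the asymptotically sharp level $(e^2/8)\kappa$. The positive results extend, with high probability, to Gaussian samples with adversarially added points, at sample sizes polynomial in $p$ and the inverse distance to the threshold.

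**KEYWORDS**

Minimum density power divergence estimator; breakdown point; iterative reweighting; non-convex optimization; multivariate location and scatter

## 1. Introduction

Many robust estimators are defined as global minimizers of non-convex functions but are computed by local iterations. A breakdown theorem for the minimizer need not apply to the output of the iteration (Hawkins and Olive, 2002). The customary remedy is a robust warmstart, which presupposes another robust estimator.

The minimum density power divergence (MDPD) estimator of Basu et al. (1998) is a prominent example. For a data distribution $P$ and model densities $f(\cdot|\theta)$, it minimizes

$$H(\theta)=\int f^{1+\alpha}(x|\theta)\,dx-\Big(1+\frac1\alpha\Big)\int f^\alpha(x|\theta)\,dP(x).\tag{1}$$

For univariate Gaussian location and scale under point contamination, Basu et al. obtained the breakdown point $\alpha(1+\alpha)^{-3/2}$. Roy et al. (2023) gave dimension-free bounds under conditions that exclude highly concentrated outliers. Both results concern the global minimizer. For computation, Chakraborty et al. (2020) use a reweighting iteration with a robust start, and Chakraborty et al. (2024) report that its convergence depends strongly on $\alpha$, the dimension and the sample size.

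Anum and Pokojovy (2023) designed a gradient/Newton method that reaches stationarity from any start. In their univariate simulations it remained robust when started from the sample mean and standard deviation. At $\alpha=0.5$ it even survived about 30% of outliers, although the nominal breakdown point is 27.2%. They suggested that local descent finds the global minimum, and proposed multivariate estimation without robust warmstarts as future work.

We address these questions for every $p\ge1$ and $0<\alpha\le2/(p+3)$, with Gaussian clean data and arbitrary outliers. With $\kappa=\alpha(1+\alpha)^{-1-p/2}$, there are three thresholds for the contamination fraction.

1. Up to $(e^2/8-o(1))\kappa\approx0.92\kappa$, as $\alpha\to0$, the only stationary point of $H$ is its global minimizer. The constant is sharp.
2. Below $\kappa$, every stationary point is bounded uniformly over the outliers. Above $\kappa$ this fails, and the global minimizer breaks down as well.
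3. Reweighting from the mean and covariance survives up to an explicit level $\varepsilon^*>\kappa$, and no further. As $\alpha\to0$, $\varepsilon^*\sim(e/2)\kappa\approx1.36\kappa$.

The third statement is the main result. Its proof finds a convex set of parameters that contains the classical start and that the outliers cannot make the iteration leave. It then computes the least outlier mass that can support an arbitrarily remote stationary point in this set. Finally, it constructs outliers that lead the iteration into such a trap.

Iterating from the classical estimates goes back at least to Devlin et al. (1981). Donoho (1982) showed that procedures of this kind can fail at contamination of order $1/p$, and Rocke (1996) studied convergence of S-estimators from non-robust starts. Exact breakdown points are known for Tyler's and the multivariate $t$ functionals (Dümbgen and Tyler, 2005), where the solution is unique and the start is immaterial. Salibian-Barrera and Zamar (2004) treat uniqueness over contamination neighborhoods for univariate S-location. Cheng et al. (2020) prove a landscape theorem for robust mean estimation with one weight variable per observation. Specially designed algorithms tolerate a dimension-free fraction of outliers (Diakonikolas et al., 2019), whereas all three thresholds above are $O(1/p)$. Our subject is the exact behavior of ordinary descent on (1), for which we know of no earlier breakdown theorem.

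Section 2 introduces the model and the constant $\varepsilon^*$. Section 3 states the algorithm and the main theorem. Section 4 treats other descent methods and global optimality. Section 5 compares $\varepsilon^*$ with published simulations, and Section 6 concludes. All proofs are in the supplementary sections that follow.

## 2. Theoretical Properties of the Gaussian Objective

Throughout, we assume

$$p\ge1,\qquad k:=\frac{p-1}{2},\qquad 0<\alpha\le\frac{2}{p+3}=\frac1{k+2}.\tag{2}$$

For large $p$, this range asymptotically reaches the value $2/p$ at which $\kappa$ is largest. Unless stated otherwise, $c,C$ denote positive absolute constants, which may change from line to line. We write $\preceq$ for the Loewner order and $\|\cdot\|$ for the operator norm.

For $\theta=(\mu,\Sigma)$ with $\Sigma$ positive definite, put

$$z=\Sigma^{-1/2}(x-\mu),\qquad w=e^{-\alpha|z|^2/2},\qquad W=\int w\,dP .$$

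In the Gaussian model, $H$ is a negative constant multiple of

$$F(\theta)=(\det\Sigma)^{-\alpha/2}(W-\kappa),$$

and its stationary points are the solutions of

$$\int wz\,dP=0,\qquad\int wzz^T\,dP=(W-\kappa)I.\tag{3}$$

By affine equivariance, we take the clean population to be $\Phi=\mathcal N_p(0,I)$. The data distribution is

$$P=(1-\varepsilon)P_0+\varepsilon Q.\tag{4}$$

Here $Q$ is arbitrary, except that it has finite second moments so that the classical start exists. The clean part $P_0$ is $\Phi$ or an approximation to it. Let $D$ be the larger of

$$\sup_{q_1,q_2}\big|(P_0-\Phi)\{q_1>0,\ q_2>0\}\big|\qquad\text{and}\qquad\Big\|\int\tilde x\tilde x^T dP_0-I\Big\|,$$

where $q_1,q_2$ range over polynomials of degree at most two and $\tilde x=(1,x^T)^T$. Given a margin $\delta>0$, our positive results assume

$$D\le c_0\delta^2\tag{5}$$

for a sufficiently small absolute constant $c_0$.

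Condition (5) is trivial for $P_0=\Phi$. For the empirical distribution of $n$ independent draws from $\Phi$, it holds with probability at least $1-\eta$ once

$$n\ge C\delta^{-4}\big(p^2+\log(1/\eta)\big).$$

Indeed, the sets above form a class of VC dimension $O(p^2)$. The VC inequality, bounded differences and Gaussian mean and covariance concentration then give $D\le C\sqrt{(p^2+\log(1/\eta))/n}$ (Vershynin, 2018, Theorems 4.6.1 and 8.3.23). On this event the results hold for all $Q$ at once, so the outliers may be chosen after the clean sample is seen.

To define the threshold, let $0<r\le1$ and $0<\tau<1$, and set

$$g=\frac{\kappa}{(1-\tau)(1+r)},\qquad v=rg,\qquad s=\tau(1+r),$$

$$\mathcal A=g\,e^{\alpha\tau r/2}(1-\alpha s)^{-k},\qquad \mathcal B=v\,e^{\alpha\tau/(2r)},\qquad
\varepsilon^*:=\inf_{r,\tau}\max\{\mathcal B,\,1-\mathcal A\}.\tag{6}$$

These quantities describe a stationary point whose ellipsoid stretches from the clean data to an infinitely remote atom. The clean data and the atom contribute $g$ and $v$ to $W$. The probability masses needed to produce these contributions are $\mathcal A$ and $\mathcal B$.

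**Proposition 2.1.** *Under (2), the infimum in (6) is attained at a point with $\mathcal A+\mathcal B=1$, and*

$$\kappa<\varepsilon^*<\frac e2\kappa,\qquad \varepsilon^*\ge(1-C\alpha)\frac e2\kappa .$$

The proof is in Section S2. In particular, for $\alpha=2/(p+3)$ and $p\to\infty$, we have $p\kappa\to2/e$ and $p\varepsilon^*\to1$.

## 3. Reweighting from the Classical Warmstart

Equations (3) suggest the following standard iteration (cf. Chakraborty et al., 2020).

**Algorithm 3.1.** *Choose a tolerance $\zeta\ge0$.*

0. *Let $\theta^{(0)}=(\mu^{(0)},\Sigma^{(0)})$ be the mean and covariance of $P$.*

*For $j=0,1,2,\dots$, with $w$ and $W$ evaluated at $\theta^{(j)}=(\mu,\Sigma)$:*

1. *Compute $\theta^{(j+1)}=(\mu^+,\Sigma^+)$ by*
$$\mu^+=\frac1W\int wx\,dP,\qquad\Sigma^+=\frac1{W-\kappa}\int w\,(x-\mu^+)(x-\mu^+)^T\,dP .$$
2. *Put $S=\Sigma^{-1/2}\Sigma^+\Sigma^{-1/2}$ and $h=\Sigma^{-1/2}(\mu^+-\mu)$. If $\Delta_j:=\|S-I\|+|h|<\zeta$, return $\theta^{(j)}$.*

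For $\varepsilon<\varepsilon^*$ and a sufficiently large absolute constant $C_0$, define the compact set

$$\mathcal K(\varepsilon)=\Big\{\theta:\ \tfrac14(I+2\mu\mu^T)\preceq\Sigma\preceq\frac{C_0}{1-\varepsilon/\varepsilon^*}\,I\Big\}.$$

**Theorem 3.2.** *Assume (2) and (4).*

1. *If $\varepsilon\le\varepsilon^*-\delta$ and (5) holds, then for every $Q$ the iteration with $\zeta=0$ is well defined, never increases $H$, and converges to a stationary point in $\mathcal K(\varepsilon)$.*
2. *Under the same conditions, the algorithm with $\zeta=c_0\delta$ returns a point of $\mathcal K(\varepsilon)$ within $C\delta^{-2}\big(1/\alpha+\log^+\det\Sigma^{(0)}\big)$ steps.*
3. *If $\varepsilon>\varepsilon^*$ and $P_0=\Phi$, then for every $L$ there is a $Q$ such that $|\mu^{(j)}|\ge L$ and $\|\Sigma^{(j)}\|\ge L$ for all $j\ge0$.*

*Thus the gross-error breakdown point of the limit of Algorithm 3.1 at the Gaussian model is exactly $\varepsilon^*$.*

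The proof is in Sections S5 and S6. For $\kappa<\varepsilon<\varepsilon^*$ the objective can be unbounded below, so the algorithm is robust there because it does not minimize globally.

## 4. Other Descent Methods and Global Optimality

Below $\kappa$, the choice of algorithm does not matter for breakdown.

**Theorem 4.1.** *Assume (2) and (4).*

1. *If $\varepsilon\le\kappa-\delta$ and (5) holds, then for every $Q$ the set $\{H\le H(\theta^{(0)})\}$ is compact, and every stationary point of $H$, anywhere in the parameter space, belongs to $\mathcal K(\varepsilon)$.*
2. *If $\varepsilon>\kappa$ and $P_0=\Phi$, some $Q$ makes $H$ unbounded below, and other choices of $Q$ produce local minimizers with arbitrarily large $|\mu|$.*

Under the conditions of part 1, any method that starts at $\theta^{(0)}$, never increases $H$ and drives the gradient to zero has all its limit points in $\mathcal K(\varepsilon)$. Anum and Pokojovy (2023, Theorem 4.2) give a convergence guarantee of this type for their hybrid method, when its lower bound on the scale is inactive and the iteration is not truncated.

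**Theorem 4.2.** *Assume (2) and (4).*

1. *There is an absolute constant $C_1$ with the following property. If the conditions of Theorem 4.1(1) hold and $\varepsilon\le(e^2/8-C_1\sqrt\alpha)\kappa$, then $H$ has exactly one stationary point for every $Q$. This point is the global minimizer, and Algorithm 3.1 converges to it.*
2. *For every $\beta\in(e^2/8,1)$ there is an $\alpha_0>0$ such that, for $\alpha\le\alpha_0$, $\varepsilon=\beta\kappa$ and $P_0=\Phi$, some $Q$ produces at least two stationary points.*

Part 1 has content only for small $\alpha$. By (2), this is automatic in high dimension. The proofs are in Sections S7 and S8.

## 5. Example

For $p=1$ and $\alpha=0.5$ we have $\kappa\approx0.2722$. Numerical evaluation of (6) gives $\varepsilon^*\approx0.3024$, attained near $r=0.16$, $\tau=0.654$.

Anum and Pokojovy (2023, Table 5) placed outliers at $x_0=300$, started their method from the sample mean and standard deviation, and recorded the number of outliers at which it broke down. All six reported values equal $\lceil n\varepsilon^*\rceil$.

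| Total sample size $n$ | 30 | 50 | 100 | 200 | 300 | 400 |
|---|---|---|---|---|---|---|
| $\lceil n\kappa\rceil$ | 9 | 14 | 28 | 55 | 82 | 109 |
| $\lceil n\varepsilon^*\rceil$ | 10 | 16 | 31 | 61 | 91 | 121 |
| Reported | 10 | 16 | 31 | 61 | 91 | 121 |

Table 1. Predicted and reported numbers of outliers at breakdown.

The agreement is natural, since $\varepsilon^*$ is the level at which $H$ acquires a stationary point bridging the two clusters. It remains a numerical observation, because Theorem 3.2 concerns Algorithm 3.1 and not their gradient/Newton scheme.

## 6. Conclusions

For Gaussian clean data and $0<\alpha\le2/(p+3)$, MDPD estimation needs no robust warmstart to attain its nominal breakdown point. Reweighting from the classical estimates exceeds that point, and (6) gives the exact amount. We have not treated larger $\alpha$, and we have identified the uniqueness threshold only as $\alpha\to0$.

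## SUPPLEMENTARY MATERIALS

### S1. Constants

Put $\bar\varepsilon=e\kappa/2$, $s_0=1.3$, $u_0=1-\alpha s_0\ge0.35$ and $\lambda_0=u_0/s_0>1/4$, so that $\lambda_0+\alpha=1/s_0$. Further, let

$$G_0=u_0^{p/2},\qquad g_0=(1-\bar\varepsilon)G_0,\qquad g_1=(1-\bar\varepsilon)e^{-\alpha/2}u_0^k .$$

**Lemma S1.** *We have $\alpha/e\le\kappa\le\min\{\alpha,0.273\}$, $(k+1)\kappa\le1/e$, $g_1\ge g_0\ge\max\{\bar\varepsilon,0.27\}$ and $g_1\ge7\kappa/4$.*

*Proof.* The bound $(1+\alpha)^{k+2}\le e$ gives $\alpha/e\le\kappa\le\alpha$, and $e^{-\alpha}\ge u_0$ gives $g_1\ge g_0$. On the range (2), $\kappa$ increases with $\alpha$, while $g_0$ and $g_1$ decrease. For the remaining claims we may therefore take $\alpha=1/(k+2)$.

Then $(1+\alpha)^{k+5/2}\ge e$, so $\kappa\le\alpha(1+\alpha)/e$ and $(k+1)\kappa\le(1-\alpha^2)/e$. The inequality $\log(1+x)\le x/\sqrt{1+x}$ for $x\ge0$ gives

$$\log\frac1{G_0}\le\frac{1.3\,(k+1/2)}{\sqrt{(k+0.7)(k+2)}}\le1.3\sqrt{1-1.5\alpha}\le1.3-0.975\alpha .$$

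Also $1-\bar\varepsilon\ge(1-\alpha)(1+\alpha/2)\ge e^{-0.975\alpha}$, by log-concavity and a check at $\alpha=0$ and $\alpha=1/2$. Hence $g_0\ge e^{-1.3}>0.27$.

For $p\ge4$ we have $\kappa<0.136$, which settles the rest. For smaller $p$, direct evaluation gives the following bounds.

| $p$ | $\kappa\le$ | $\bar\varepsilon\le$ | $g_0\ge$ | $g_1\ge$ |
|---|---|---|---|---|
| 1 | 0.2722 | 0.370 | 0.372 | 0.490 |
| 2 | 0.2041 | 0.278 | 0.346 | 0.409 |
| 3 | 0.1624 | 0.221 | 0.332 | 0.373 |

∎

Given weights $g,v>0$, we always write

$$W=g+v,\quad r=\frac vg,\quad t=\frac vW,\quad\tau=1-\frac\kappa W,\quad s=1+\frac{v-\kappa}g=\tau(1+r).$$

This agrees with (6). By Lemma S1,

$$g\ge g_0,\ v\le\bar\varepsilon\quad\Longrightarrow\quad r\le1,\quad t\le\tfrac12,\quad\tfrac14<1-\tfrac2e\le\tau\le s\le2-\tfrac2e<s_0.\tag{7}$$

### S2. Proof of Proposition 2.1

For fixed $r$, both $\mathcal A$ and $\mathcal B$ increase strictly in $\tau$, and their sum runs from $\kappa$ to $\infty$. The minimum over $\tau$ in (6) is therefore attained at the unique $\tau(r)$ with $\mathcal A+\mathcal B=1$. It depends continuously on $r$.

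*Upper bound.* Choose $(r,\tau)$ with $r=\alpha\tau/2$ and $\alpha\tau/(1+r)=1-\tau$. Then $g=\kappa/(\alpha\tau)$ and $\mathcal B=\bar\varepsilon\ge(\alpha/2)(1+\alpha)^{1/2}$. Moreover, $1/\tau\ge1+\alpha-\alpha^2/2$ and $s\ge\tau\ge1/(1+\alpha)$. Hence

$$(1+\alpha)^{3/2}(\mathcal A+\mathcal B)\ge1+\alpha-\frac{\alpha^2}2+\frac\alpha2(1+\alpha)^2>(1+\alpha)^{3/2}.$$

Thus $\tau(r)<\tau$ and $\varepsilon^*<\bar\varepsilon$. As $r\to0$, we have $\tau(r)\to0$ and $1-\mathcal A\to1-\kappa>\bar\varepsilon$. So the infimum is attained.

*The minimizer.* Mark its quantities with a star, and put $a^*=\tau^*r^*$, $b^*=\tau^*/r^*$ and $u^*=1-\alpha s^*$. Then

$$g^*=(1-\varepsilon^*)e^{-\alpha a^*/2}(u^*)^k,\qquad v^*=\varepsilon^*e^{-\alpha b^*/2}.\tag{8}$$

By (2), $\phi(s)=(s-1)(1-\alpha s)^k$ increases on $[1,2)$. If $s^*\ge s_0$, then $v^*-\kappa=(s^*-1)g^*\ge0.3g_1>\bar\varepsilon-\kappa$, which is impossible. Hence $u^*>u_0$ and $g^*\ge g_1$.

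Let $y=\alpha b^*/2$. If $r^*=1$, then $y\le1/4$. Otherwise, increasing $v$ at fixed $g$ strictly increases $\mathcal A$, so minimality requires

$$0\le\frac{\partial\log\mathcal B}{\partial\log v}=1-y+\frac{\alpha(1-\tau^*)}{2(1+r^*)} .$$

In either case $y\le5/4$. Also, $e^y\ge ey$ gives

$$\varepsilon^*\ge\tfrac e2\,\alpha\tau^*g^*.\tag{9}$$

*Lower bound.* Suppose $\varepsilon^*\le\kappa$. Then $s^*<1$ and $a^*=s^*t^*\le t^*$. With $\gamma=(1-\kappa)(1-\alpha)^k\le2\kappa/\alpha$,

$$\tau^*g^*=g^*-\kappa(1-t^*)\ge\gamma(1-\alpha t^*/2)-\kappa+\kappa t^*\ge\gamma-\kappa .$$

Together with (9), this implies

$$(1-\alpha^2)^{-k}(1+\alpha)^{-3/2}(\alpha+2/e)+\kappa\ge1.$$

We show that this inequality is false.

- For $p=1$, it contradicts $2\alpha+2/e<1+3\alpha/2$.
- For $p=2$, it reads $(\alpha+2/e)^2\ge(1+\alpha+\alpha^2)(1-\alpha^3)$. The left side is below $0.74+\alpha+\alpha^2$ and the right side exceeds $0.9+\alpha+\alpha^2$.
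- For $p\ge3$, its left side is at most $(2/e)\big(1-k/(k+2)^2\big)^{-1}+\kappa$. This is at most $9/(4e)+0.1624<1$ for $p=3$, and at most $16/(7e)+0.136<1$ for $p\ge4$.

So $\varepsilon^*>\kappa$. Using $g_1\ge7\kappa/4$, we record for later use

$$u^*>u_0,\qquad g^*\ge g_1,\qquad v^*\ge e^{-5/4}\varepsilon^*>\kappa/4,\qquad\tau^*\ge1/2.\tag{10}$$

Finally, $g^*\ge0.27$ gives $\tau^*\ge1-C\alpha$ and $s^*\le1+C\alpha$. Since $k\alpha\le1$, (8) yields $g^*\ge(1-C\alpha)\kappa/\alpha$. Now (9) gives the last assertion. ∎

### S3. Weighted Moments

Fix $\theta$, and put $T=(\Sigma+\alpha I)^{-1}$ and $G=\int w\,d\Phi$. Under the probability measure $w\,d\Phi/G$,

$$x\sim\mathcal N(\bar m,\,I-\alpha T),\quad\bar m=\alpha T\mu,\qquad z\sim\mathcal N(m,T),\quad m=-T\Sigma^{1/2}\mu .$$

Gaussian integration also gives

$$G=\det(I-\alpha T)^{1/2}e^{-\alpha\mu^TT\mu/2},\qquad\mu^TT\mu=m^T(I-\alpha T)^{-1}m.\tag{11}$$

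Let $T_1=1/(\|\Sigma\|+\alpha)$ be the least eigenvalue of $T$. If $T+mm^T/t\preceq sI$ with $t>0$ and $\alpha s<1$, then

$$G\ge(1-\alpha s)^k(1-\alpha T_1)^{1/2}\exp\Big\{-\frac{\alpha t(s-T_1)}{2(1-\alpha T_1)}\Big\}.\tag{12}$$

To see this, conjugate $mm^T\preceq t(sI-T)$ by $(I-\alpha T)^{-1/2}$, and use that $(s-x)/(1-\alpha x)$ decreases in $x$.

Define the linear functional $M_P[q]=\int wq\,dP$ on polynomials of degree at most two. For such functionals, write $N\succeq0$ if $N[\ell^2]\ge0$ for every affine $\ell$. If $N\succeq0$ and $N[1]>0$, set

$$J(N)=N[1]\exp\frac{\alpha N[|z|^2]}{2N[1]}\ \ge N[1].$$

The function $J$ is positively homogeneous and, by convexity of the exponential, subadditive. Jensen's inequality gives $J(M_Q)\le1$.

Call $M$ *$\varepsilon$-admissible at $\theta$* if

$$M=\omega M_\Phi+N,\qquad\omega\ge1-\varepsilon,\quad N\succeq0,\quad N[1]>0,\quad J(N)\le\varepsilon .$$

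We then put $g=\omega G$ and $v=N[1]\le\varepsilon$. When $P_0=\Phi$ and $\varepsilon>0$, the functional $M_P$ is $\varepsilon$-admissible everywhere. The next lemma absorbs sampling error into the contamination.

**Lemma S2.** *Assume (5) with $\delta\le1$.*

1. *If $\Sigma\succeq\lambda_0I$ and $G\ge G_0$, then $M_P$ is $(\varepsilon+\delta/4)$-admissible at $\theta$.*
2. *For every $\theta$, every quadratic $q$ with $|q|\le1/\alpha+|z|^2$, and $i=1,2$, we have $|\int wq^i\,d(P_0-\Phi)|\le CD\alpha^{-i}$.*

*Proof.* (1) Let $\ell=\nu^T\tilde x$ with $|\nu|=1$, and let $L\ge1$. Integrating over level sets shows that the $P_0$- and $\Phi$-means of $w\min(\ell^2,L)$ differ by at most $LD$. The same holds without $w$. The remainder $(\ell^2-L)_+$ has $\Phi$-mean at most $3/L$, and hence $P_0$-mean at most $3/L+D+LD$. Optimizing over $L$ gives $|(M_{P_0}-M_\Phi)[\ell^2]|\le C\sqrt D$.

The hypotheses give $I-\alpha T\succeq u_0I$ and $|\bar m|^2\le\alpha\mu^TT\mu\le2\log(1/G_0)\le C$. Hence $M_\Phi[\ell^2]\ge c$. With $\vartheta=C\sqrt{c_0}\,\delta$, the functional $N_0=M_{P_0}-(1-2\vartheta)M_\Phi$ therefore satisfies $\vartheta M_\Phi\preceq N_0\preceq3\vartheta M_\Phi$. Since $w\,\alpha|z|^2/2\le1/e$, we get $J(N_0)\le3\vartheta e^{3/(eG_0)}\le C\vartheta$. Take $N=(1-\varepsilon)N_0+\varepsilon M_Q$ and $c_0$ small.

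(2) Write $w=\int_0^\infty e^{-\rho}\mathbf 1\{\alpha|z|^2<2\rho\}\,d\rho$. On the indicated ellipsoid, $|q|\le(1+2\rho)/\alpha$. Now integrate over the level sets of $q$ and $-q$. ∎

### S4. An Invariant Region and Its Stationary Points

Define the convex set $\mathcal R=\{\theta:\Sigma\succeq\lambda_0(I+2\mu\mu^T)\}$.

**Lemma S3.** *If $\theta\in\mathcal R$, then $G\ge G_0$. If in addition $M_P$ is $\bar\varepsilon$-admissible at $\theta$, then $W-\kappa\ge c$ and $(\mu^+,\Sigma^+)\in\mathcal R$.*

*Proof.* Since $w$ increases with $\Sigma$, it suffices to prove the first claim for $\Sigma=\lambda_0(I+2\mu\mu^T)$. Put $\rho=\|\Sigma\|/\big(u_0(\|\Sigma\|+\alpha)\big)$, which lies in $[1,3]$. By (11),

$$2\log(G/G_0)=\log\rho-(\rho-1)/2\ge0 .$$

Consequently $g\ge g_0$, (7) applies, and $W-\kappa=sg\ge c$.

Let $d=\mu^+-\bar m$. Then $N[x-\mu^+]=gd$, so $N[(x-\mu^+)(x-\mu^+)^T]\succeq g^2dd^T/v$ by the Cauchy–Schwarz inequality. Adding the Gaussian part gives

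$$s\,\Sigma^+\succeq I-\alpha T+dd^T/t.\tag{13}$$

From $T^{-1}\succeq s_0^{-1}I+2\lambda_0\mu\mu^T$ we obtain $2\lambda_0T\mu\mu^TT\preceq T-T^2/s_0\preceq s_0I-T$. Hence $I-\alpha T\succeq u_0I+(2\lambda_0/\alpha)\bar m\bar m^T$.

Since $1+\alpha/\lambda_0=1/u_0$ and $\mu^+=\bar m+d$, Cauchy–Schwarz also gives $(\lambda_0/\alpha)\bar m\bar m^T+dd^T\succeq u_0\mu^+(\mu^+)^T$. Using $t\le1/2$ and $s<s_0$ in (13), we conclude that $s_0\Sigma^+\succeq u_0\big(I+2\mu^+(\mu^+)^T\big)$. ∎

**Lemma S4.** *Suppose that $G\ge G_0$, that $M$ is $\varepsilon$-admissible at $\theta$ with $\varepsilon<\varepsilon^*$, and that $M[z]=0$ and $M[zz^T]=(M[1]-\kappa)I$. Then $\theta\in\mathcal R$ and $\|\Sigma\|\le C/(1-\varepsilon/\varepsilon^*)$.*

*Proof.* Again (7) applies. The argument for (13), carried out in the coordinates $z$, gives

$$T+mm^T/t\preceq sI .$$

In particular, $2mm^T\preceq s_0I-T=s_0T(\Sigma-\lambda_0I)$. Thus $\Sigma\succeq\lambda_0I$ and

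$$2\mu\mu^T\preceq s_0(\Sigma-\lambda_0I)(I+\alpha\Sigma^{-1})\preceq(\Sigma-\lambda_0I)/\lambda_0 ,$$

so $\theta\in\mathcal R$.

Evaluate $\mathcal A$ and $\mathcal B$ at the pair $(r,\tau)$ determined by $(g,v)$. The exponent in (12) is at least $-\alpha ts/2=-\alpha\tau r/2$. Therefore

$$\mathcal A\ge(1-\varepsilon)(1-\alpha T_1)^{1/2}\ge1-\varepsilon-\alpha T_1 .$$

Next, $|m|^2\le t(s-T_1)$, so

$$N[|z|^2]=g\big(\operatorname{tr}(sI-T)-|m|^2\big)\ge g(1-t)(s-T_1)=g\tau(1-T_1/s).$$

With $y=\alpha\tau/(2r)$, this gives $\varepsilon\ge J(N)\ge v\,e^{y(1-T_1/s)}$.

If $T_1>1/8$, the bound on $\|\Sigma\|$ is immediate. Otherwise $T_1/s\le1/2$. Since $v=\alpha\tau g/(2y)\ge c\alpha/y$ and $\varepsilon\le C\alpha$, we get $e^{y/2}/y\le C$, and so $y\le C$. Thus

$$\mathcal B=ve^y\le\varepsilon e^{yT_1/s}\le\varepsilon+C\alpha T_1 .$$

Definition (6) now yields $\varepsilon^*\le\varepsilon+C\alpha T_1$. As $\alpha\le e\varepsilon^*$, it follows that $T_1\ge c(1-\varepsilon/\varepsilon^*)$. ∎

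### S5. Proof of Theorem 3.2, Parts 1 and 2

*Invariance.* We have $\int\tilde x\tilde x^TdP\succeq(1-\varepsilon)(1-D)I\succeq(1-\bar\varepsilon)I$. Taking a Schur complement gives

$$\Sigma^{(0)}\succeq(1-\bar\varepsilon)\big(I+\mu^{(0)}(\mu^{(0)})^T/\bar\varepsilon\big).$$

Since $\bar\varepsilon\le1/2$ and $1-\bar\varepsilon\ge1-e\alpha/2>\lambda_0$, the start lies in $\mathcal R$. By Lemmas S2 and S3, all iterates are defined and lie in $\mathcal R$, where $F>0$. The rest of the proof applies to any start in $\mathcal R$.

*Descent.* We use a minorization of the kind familiar from reweighting algorithms (cf. Fujisawa and Eguchi, 2008). Let $z^+$ and $W^+$ correspond to the updated parameter $\theta^+$. Convexity of the exponential gives $W^+\ge W+\frac\alpha2\int w(|z|^2-|z^+|^2)\,dP$. Here

$$\int w|z^+|^2dP=p(W-\kappa),\qquad\int w|z|^2dP=(W-\kappa)\operatorname{tr}S+W|h|^2 .$$

Hence

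$$\frac{F(\theta^+)}{F(\theta)}\ge\frac{\bar x+\alpha|h|^2/2}{(\det S)^{\alpha/2}},\qquad\bar x=1-\frac{\alpha p}2+\frac\alpha2\operatorname{tr}S .$$

The number $\bar x$ is a weighted mean of $x_0=1$ and the eigenvalues $x_1,\dots,x_p$ of $S$. By (2), all its weights $\omega_i$ are at least $\alpha/2$. The denominator is the corresponding geometric mean. The logarithm of the ratio of the two means is $\sum_i\omega_i\psi(x_i/\bar x)$, where $\psi(x)=x-1-\log x\ge c\min\{1,\log^2x\}$.

For each $i$, one of $|\log(x_i/\bar x)|$ and $|\log(1/\bar x)|$ is at least $|\log x_i|/2$. Also, $\bar x\le2$ when $\|S-I\|\le1$. These facts give

$$\log F(\theta^{(j+1)})-\log F(\theta^{(j)})\ge c\alpha\min\{1,\Delta_j^2\}.\tag{14}$$

*Convergence.* The bound $F\ge F(\theta^{(0)})>0$ bounds $\det\Sigma$, so the iterates remain in a compact subset of $\mathcal R$. The residuals in (3) are

$$\int wz\,dP=Wh,\qquad\int wzz^TdP-(W-\kappa)I=(W-\kappa)(S-I)+Whh^T.\tag{15}$$

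Thus $|\nabla F(\theta^{(j)})|$ is at most a data-dependent constant times $\Delta_j$. The function $F$ is real analytic, because $w$ extends holomorphically near each $\theta$ with a bound uniform in $x$.

We now use Absil et al. (2005, Theorem 3.2). It states that a bounded sequence $(\xi_j)$ converges if, for a real analytic $\varphi$ and some $\sigma>0$,

$$\varphi(\xi_j)-\varphi(\xi_{j+1})\ge\sigma|\nabla\varphi(\xi_j)|\,|\xi_{j+1}-\xi_j|,$$

and equal consecutive values of $\varphi$ imply equal consecutive points. By (14) and (15), this applies to $-F$ in the coordinates $(\mu,\log\Sigma)$. The limit is stationary. Lemmas S2–S4 place it in $\mathcal K(\varepsilon)$, since

$$1-(\varepsilon+\delta/2)/\varepsilon^*\ge\tfrac12(1-\varepsilon/\varepsilon^*).$$

*Stopping.* On $\mathcal R$ we have $c(\det\Sigma)^{-\alpha/2}\le F\le4$, so (14) gives the bound on the number of steps.

At the returned point, define $M'$ by $M'[1]=W+3\zeta$, $M'[z]=0$ and $M'[zz^T]=(W+3\zeta-\kappa)I$. By (15), the moment matrix of $M'-M_P$ in the basis $(1,z)$ lies between $\zeta I$ and $5\zeta I$. Hence $J(M'-M_P)\le5\zeta e^{5\alpha p/2}\le\delta/4$ for small $c_0$. So $M'$ is $(\varepsilon+\delta/2)$-admissible, and Lemma S4 applies. ∎

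### S6. Proof of Theorem 3.2, Part 3

Surplus contamination may be distributed as $\Phi$, so we assume $\varepsilon^*<\varepsilon<\bar\varepsilon$. The iteration is then well defined by Lemma S3 and the first step of Section S5.

All outliers will lie on the axis spanned by $e_1$, with almost all their mass at $Re_1$ and $R\to\infty$. By symmetry, the iterates have the form $\mu=\mu_1e_1$, $\Sigma=\operatorname{diag}(\sigma^2,\lambda,\dots,\lambda)$. For $0<\mu_1\le R$, use the coordinates

$$a=\frac{\mu_1^2}{\sigma^2},\qquad b=\frac{(R-\mu_1)^2}{\sigma^2},\qquad u=\frac\lambda{\lambda+\alpha}.$$

For $p=1$, the coordinate $u$ is omitted.

If $Q$ is the atom at $Re_1$, the Gaussian formulas of Section S3 show that the update converges, as $R\to\infty$, to the map

$$g=(1-\varepsilon)e^{-\alpha a/2}u^k,\quad v=\varepsilon e^{-\alpha b/2},\qquad(a^+,b^+,u^+)=\Big(\tau r,\ \frac\tau r,\ \frac u{u+\alpha s}\Big).\tag{16}$$

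Indeed, $\mu_1^+/R\to t$, $(\sigma^+/R)^2\to t(1-t)/\tau$ and $\lambda^+\to u/s$. The convergence is uniform when $\sigma/R$ and $\lambda$ range over compact subsets of $(0,\infty)$.

Put $\chi=\max\{1-s^*,0\}$. By (10), $s^*\ge(1+r^*)/2$, so $r^*+2\chi\le1$. Define the compact set

$$\Omega=\{a^*\le a\le1,\ \ b\ge0,\ \ r^*b+\chi a\le r^*b^*+\chi a^*,\ \ u_0\le u\le u^*\}.$$

On $\Omega$, both $\sigma/R=1/(\sqrt a+\sqrt b)$ and $\mu_1/R$ are bounded and bounded away from zero.

**Step 1.** *If $g_1\le g<g^*$ and $v^*<v\le\bar\varepsilon$, then $(a,b)=(\tau r,\tau/r)$ satisfies the constraints of $\Omega$ on $(a,b)$ strictly.*

On the rectangle $[g_1,g^*]\times[v^*,\bar\varepsilon]$ we have $\tau\ge1/2$ and $r\le1$. The product $\tau r$ increases strictly in $v$, and

$$\frac{\partial\log(\tau r)}{\partial\log g}=-1+\frac{1-\tau}{\tau(1+r)}\le0 .$$

So $a^*<\tau r<1$.

Next, $r>r^*$ and $W<g^*(1+r)$. Together with $\tau^*\ge1/2$, these give $\tau/\tau^*<1+(r-r^*)/(1+r)$. With $\Lambda=r^*/r+\chi r$, we need $\tau\Lambda<\tau^*(1+\chi r^*)$. Since $1+\chi r^*-\Lambda=(r-r^*)(1/r-\chi)$, it suffices that $\Lambda/(1+r)\le1/r-\chi$. This is equivalent to

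$$\frac{r^*+\chi r^2}{1+r}+\chi r\le1 ,$$

which follows from $r^*+2\chi\le1$.

**Step 2.** *The map (16) sends $\Omega$ into its interior.*

On $\Omega$ we have $b\le b^*$, so (8) shows that $(g,v)$ satisfies the conditions of Step 1. By (7), $u^+>u_0$. Since $1/u^+=1+\alpha s/u$ and $1/u^*=1+\alpha s^*/u^*$, it remains to prove $s/u>s^*/u^*$.

If $s^*\ge1$, this follows from $v>v^*\ge\kappa$ and $g<g^*$.

Suppose $s^*<1$, so that $\chi g^*=\kappa-v^*$. Put $\xi=(1-\varepsilon)e^{-\alpha a/2}$. For fixed $(a,b)$, the quantity $v+\chi\xi(u^*)^k$ is affine in $\varepsilon$. By convexity of the exponential, its value at $\varepsilon^*$ is at least

$$v^*+\chi g^*+\frac{\alpha g^*}2\big[r^*(b^*-b)-\chi(a-a^*)\big]\ge\kappa .$$

Its slope is at least

$$\frac{v^*}{\varepsilon^*}-\frac{\kappa-v^*}{1-\varepsilon^*}=\frac{v^*/\varepsilon^*-\kappa}{1-\varepsilon^*}>0,$$

because $e^{-5/4}>0.273$. Hence the function $s(u')=1-(\kappa-v)/(\xi u'^k)$ satisfies $s(u^*)>s^*$.

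Finally, $s(u')/u'$ decreases on $[u,u^*]$, since there

$$(k+1)(\kappa-v)\le(1-e^{-5/4})/e<0.27\le\xi u'^k .$$

Thus $s/u\ge s(u^*)/u^*>s^*/u^*$.

**Step 3.** *With $a=b=0$ held fixed, the recursion for $u$ in (16), started from $\lambda=1-\varepsilon$, eventually stays in $(u_0,u^*)$.*

Here $s=1+(\varepsilon-\kappa)/((1-\varepsilon)u^k)>1$, and $u^+$ is an increasing function of $u$. The orbit stays above $u_0$ by (7).

For $u\in[u^*,1)$, write $u=1-\alpha s'$ with $s'\le s^*$. We claim that $s>s'$. This is clear if $s'\le1$. Otherwise, (8) and $a^*\le b^*$ give

$$\phi(s')\le\phi(s^*)=\frac{(v^*-\kappa)e^{\alpha a^*/2}}{1-\varepsilon^*}\le\frac{\varepsilon^*-\kappa}{1-\varepsilon^*}<\frac{\varepsilon-\kappa}{1-\varepsilon},$$

which proves the claim. So $u^+<u$ on $[u^*,1)$. The orbit cannot stay in this interval, since it would converge to a fixed point there. Once below $u^*$, it remains below by monotonicity.

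**Step 4.** *A vanishing part of the contamination steers the iteration into $\Omega$.*

Fix $j_0\ge1$ such that the iterates $u^{(j_0-1)}$ and $u^{(j_0)}$ of Step 3 lie in $(u_0,u^*)$. For $p=1$, take $j_0=1$. For $j=0,\dots,j_0$, split mass $\rho_jR^{-2}$ equally between the points $\pm R_je_1$, where $R_j=R^{3(j_0-j)+2}$. Take $\rho_j=1$ for $j<j_0$; the constant $\rho_{j_0}>0$ is chosen below. Put the rest of the mass $\varepsilon$ at $Re_1$. In this step, implied constants may depend on everything except $R$.

Initially, $\sigma^{(0)}\asymp R_0/R$, $\mu_1^{(0)}\asymp R$ and $\lambda=1-\varepsilon$. Suppose that $j<j_0$, $\sigma^{(j)}\asymp R_j/R$ and $\mu_1^{(j)}\asymp R$.

- The pairs with index at most $j$ have standardized distance of order at least $R$. Their weighted moments are exponentially small.
- The later pairs and the main atom have $w=1-o(1)$.
- By symmetry, a later pair $i$ contributes $O\big(R^{-2}R_i^2\mu_1^{(j)}/(\sigma^{(j)})^2\big)=o(R)$ to the weighted mean.

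Thus $(g,v)$ and $u$ follow Step 3 up to $o(1)$, and

$$\frac{\mu_1^{(j+1)}}R\to t,\qquad(\sigma^{(j+1)})^2=\frac{1+o(1)}\tau\Big[t(1-t)R^2+\frac{\rho_{j+1}}W\Big(\frac{R_{j+1}}R\Big)^2\Big].$$

This continues the induction. At index $j_0$, the limit of $(a,b)$ is therefore $(\tau'r,\tau'/r)$. Here $(r,\tau)$ corresponds to the weights $g=(1-\varepsilon)(u^{(j_0-1)})^k$ and $v=\varepsilon$, and the choice of $\rho_{j_0}$ can produce any $\tau'\in(0,\tau)$.

By (8) and $a^*\le\min\{1,b^*\}$, the rescaled weights $e^{-\alpha a^*/2}(g,v)$ satisfy the conditions of Step 1. They have the same ratio $r$ and a smaller value of $\tau$, which we take as $\tau'$. Then $\theta^{(j_0)}$ lies in $\Omega$ for large $R$.

On $\Omega$ we have $\sigma\asymp R$, so all the pairs are uniformly negligible. By Step 2, compactness and uniform convergence to (16), the true iterates remain in $\Omega$ forever once $R$ is large. Hence $\mu_1^{(j)}$ and $\sigma^{(j)}$ are at least a fixed multiple of $R$ for all $j\ge0$. ∎

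### S7. Proof of Theorem 4.1

(1) Let $\theta$ be stationary, and put $q=1-(\nu^Tz)^2$ with $|\nu|=1$. By (3), $\int wq\,dP=\kappa$. Since $wq\le1$, we get $\int wq\,dP_0\ge\delta$. By Lemma S2(2), the integral under $\Phi$ differs from this by at most $CD/\alpha$. This is less than $\delta$ for small $c_0$, because $\delta\le\alpha$. Hence $\int wq\,d\Phi>0$ for every $\nu$, so

$$T+mm^T\preceq I.\tag{17}$$

In particular, $\Sigma\succeq(1-\alpha)I\succeq\lambda_0I$. Apply (12) with $s=t=1$, and use $e^{x-1}\ge x$ at $x=(1-\alpha)/(1-\alpha T_1)$. This gives

$$G\ge(1-\alpha)^{p/2}\ge G_0.\tag{18}$$

Lemmas S2 and S4 now show that $\theta\in\mathcal R\cap\mathcal K(\varepsilon)$.

At $\theta^{(0)}$, Jensen's inequality gives $W\ge e^{-\alpha p/2}\ge1/e>\kappa$, so $F(\theta^{(0)})>0$. On the set $\{F\ge F(\theta^{(0)})\}$, the determinant of $\Sigma$ is therefore bounded. Also $W>\kappa$ there, which forces $G\ge\delta-D\ge\delta/2$. By (11), $\Sigma^{-1}$ and $\mu^TT\mu$ are bounded. Hence the set is compact.

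(2) If $Q$ is the atom at the origin, then $F(0,\lambda I)\ge\lambda^{-\alpha p/2}(\varepsilon-\kappa)\to\infty$ as $\lambda\to0$.

Now take $Q=\mathcal N_p(Re_1,I)$ and move the origin to $Re_1$. As $R\to\infty$, $F$ converges locally uniformly to $(\det\Sigma)^{-\alpha/2}(\varepsilon G-\kappa)$. This function takes positive values, and its positive superlevel sets are compact by the preceding argument. On the superlevel set at half its maximum, $F$ has an interior maximizer for all large $R$. In the original coordinates, the location of this maximizer diverges. ∎

### S8. Proof of Theorem 4.2

Let $\theta$ be stationary, and let $\pi$ be the probability measure $w\,dP/W$. In the coordinates $z$, perturb the location to $h$ and the inverse scatter to $I+U$, with $U$ symmetric. Put $q=z^TUz-2h^Tz$. The squared Mahalanobis distance becomes

$$|z|^2+q+|h|^2-2h^TUz+h^TUh .$$

By (3), $E_\pi z=0$ and $E_\pi zz^T=\tau I$, where $\tau=1-\kappa/W$. Expansion shows that the second-order term of $\log F$ is $-\alpha\mathcal E/(8\tau)$, with

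$$\mathcal E=2\tau\|U\|_F^2+4|h|^2-\alpha\big(E_\pi q^2-\tau(\operatorname{tr}U)^2\big).\tag{19}$$

Since $E_\pi q=\tau\operatorname{tr}U$ and $\tau<1$, the expression multiplying $\alpha$ is at most $\operatorname{Var}_\pi q$.

(1) Taking $C_1$ large, we may assume that $\alpha$ is small. Normalize $\|U\|_F^2+|h|^2=1$, and set $\tilde q=q-\operatorname{tr}(UT)$. By (17), the second moment of $\tilde q$ under $\mathcal N(m,T)$ is at most $C$, and

$$|\tilde q|\le\|U\|_F|z|^2+2|z|+\sqrt{2/\alpha}.$$

Lemma S2(2) and $D\le c_0\alpha^2$ give $\int w\tilde q^2dP_0\le C$. For the outliers, we use the pointwise bound

$$\sqrt w\,|\tilde q|\le\frac{4\|U\|_F}{e\alpha}+\frac C{\sqrt\alpha}.$$

By (18), $W\ge(1-\varepsilon)(G-D)\ge(1-C\alpha)\kappa/\alpha$, and so $\tau\ge1-C\alpha$. Since $\operatorname{Var}_\pi q\le E_\pi\tilde q^2$, these bounds give

$$\mathcal E\ge\Big(2-\frac{16\varepsilon}{e^2\kappa}\Big)\|U\|_F^2+4|h|^2-C\sqrt\alpha>0 .$$

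Thus every stationary point is a nondegenerate local maximizer of $F$.

Deducing uniqueness from this property is an idea of Mäkeläinen et al. (1981); here the iteration gives a direct argument. All stationary points lie in $\mathcal R$, and by Section S5 every orbit in $\mathcal R$ converges to one of them.

Around a stationary point $\hat\theta$, choose a closed ball on which $\hat\theta$ is the only stationary point and the unique maximizer. The update is continuous, fixes $\hat\theta$ and does not decrease $F$. For small $\eta>0$, the points of $\mathcal R$ in this ball with $F>F(\hat\theta)-\eta$ therefore form an invariant relative neighborhood of $\hat\theta$. All orbits in it converge to $\hat\theta$.

The basins of attraction are thus disjoint, nonempty, relatively open sets that cover the connected set $\mathcal R$. So there is only one. By Theorem 4.1(1) a global minimizer exists, and it must be this stationary point.

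(2) We seek a stationary point with $\mu=0$ and $T=\operatorname{diag}(T_1,s,\dots,s)$, where $Q$ consists of two equal atoms at $z=\pm2\alpha^{-1/2}e_1$. Then $v=\varepsilon e^{-2}$, and (3) reduces to

$$s=1+\frac{v-\kappa}g,\qquad T_1=s-\frac{4v}{\alpha g},\qquad g=(1-\varepsilon)(1-\alpha T_1)^{1/2}(1-\alpha s)^k .$$

For $g\in[0.9\kappa/\alpha,\,1.1\kappa/\alpha]$ and small $\alpha$, the first two equations give $s=1+O(\alpha)$ and $0<T_1<1$. The right side of the third is then $(1+O(\alpha))\kappa/\alpha$, uniformly in $p$. The intermediate value theorem provides a solution, which determines $\Sigma=T^{-1}-\alpha I$ and the two atoms.

For $U=e_1e_1^T$ and $h=0$, equation (19) gives

$$\mathcal E\le2+\alpha-\frac{16v}{\alpha W}=2-\frac{16\beta}{e^2}+O(\alpha)<0 .$$

This stationary point is not a local minimizer of $H$. The global minimizer, which exists by Theorem 4.1(1), is a second stationary point. ∎
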